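# The Exact Price of an Unknown Noise Covariance in Multi-Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization for multi-response regression aims to match generalized least squares without knowing the noise covariance. We determine how closely this can be done, for arbitrary fixed designs and Gaussian noise. With $m$ responses, $n$ samples and $m=o(n)$, the answer depends on one number, a bound $\gamma$ on the leverage at the true covariance. The worst-case ratio of the minimax risk to the oracle risk tends to $1$ if $\gamma\le1/2$, and to $1/(4\gamma(1-\gamma))$ if $1/2<\gamma<1$. This ratio is attained in polynomial time, with as many as $\gamma mn$ coefficients. Below one half, a leverage-corrected alternating minimization matches the oracle on every linear functional. Its excess variance has the optimal order up to an additive logarithm, and its sample size depends only polylogarithmically on the condition number. Neither procedure resamples.

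## 1 Introduction

This paper concerns $n$ observations of a linear model with $m$ responses,

$$y_i=X_i\theta_*+\Sigma_*^{1/2}z_i,\qquad z_i\overset{iid}{\sim}\mathcal N(0,I_m),\tag{1}$$

in which $\theta_*\in\mathbb R^p$ and $\Sigma_*\succ0$ are unknown. The designs $X_i\in\mathbb R^{m\times p}$ are fixed and arbitrary. Thus (1) includes pooled models, seemingly unrelated regressions [19], and systems with cross-equation restrictions. For a working covariance $\Sigma$, generalized least squares (GLS) returns

$$\hat\theta(\Sigma)=V(\Sigma)\sum_iX_i^\top\Sigma^{-1}y_i,\qquad V(\Sigma)=\Big(\sum_iX_i^\top\Sigma^{-1}X_i\Big)^{-1}.\tag{2}$$

The oracle $\hat\theta(\Sigma_*)$ has covariance $V_*=V(\Sigma_*)$. Alternating minimization (AltMin) [16] imitates it by alternating between (2) and the sample covariance of the residuals. The question behind this method is how much of the oracle's accuracy is available without knowing $\Sigma_*$.

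Existing answers need comparatively few effective parameters. The classical bounds for Zellner's estimator [14] regress each response on the regressors of the whole system, so these must number fewer than $n-m$. Tan, Chiong and Moon [18] allow many equations, but assume a sparse $\Sigma_*^{-1}$ and boundedly many regressors per equation. The analyses of alternating procedures in [11, 4] use fresh samples in each iteration.

Our starting point is the work of Chen and Banerjee [5], who removed resampling by bounding the error uniformly over working covariances. For sub-Gaussian data they obtain the oracle's order of error when

$$n\gtrsim\kappa^2\max\{w^4/m,\ m^3/w^2,\ m^2\}.$$

Here $\kappa$ is the condition number of $\Sigma_*$ and $w$ is a Gaussian width. Without structure on $\theta_*$ this forces $p\lesssim\sqrt{mn}/\kappa$, although the data contain $mn$ equations. The obstacle is not only technical. Once $p\ge n$, one response can typically be fitted exactly, and the likelihood that AltMin maximizes is unbounded.

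We show that the problem is governed by the *leverage*

$$h(\Sigma)=\|H(\Sigma)\|,\qquad H(\Sigma)=\frac1n\sum_i\Sigma^{-1/2}X_iV(\Sigma)X_i^\top\Sigma^{-1/2}.\tag{3}$$

This is the largest fraction of its $n$ degrees of freedom that any linear combination of the responses spends on the fit. Suppose $h(\Sigma_*)\le\gamma$ and $m=o(n)$. Then the smallest risk ratio to the oracle that can be guaranteed on every design tends to

$$\Pi(\gamma)=\begin{cases}1,&\gamma\le1/2,\\[2pt] \dfrac1{4\gamma(1-\gamma)},&1/2<\gamma<1.\end{cases}\tag{4}$$

Above one half, $\Sigma_*$ need not be identifiable from the residuals. Even so, the price is finite and does not grow with $m$, $p$ or $\kappa$. Below one half we prove more. A corrected AltMin has error covariance at most $(1+O(d/n))V_*$ once $n\gtrsim d\log\kappa$, where $d\asymp m+\log(\kappa n)$.

The constant $1/2$ is familiar from estimating heteroskedastic variances. There it makes Rao's equations [17] diagonally dominant [10, 3]; see [6] for recent work on identification from residuals. Our Lemma 1 is a matrix form of this dominance, built on the HC3 correction of [15]. We use the Kantorovich inequality as in [14]. Randomizing a statistic so that data can be reused comes from adaptive data analysis [7], and shrinking an upper bound on a covariance through noisy statistics comes from [12]. To our knowledge the law (4), the estimator attaining it, and the reuse argument of Lemma 3 are new.

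Section 2 describes the strategy and the algorithms, Section 3 states the guarantees, and Section 4 concludes. The supplementary material contains all proofs.

## 2 Strategy to Handle High Leverage

Stack the observations into $y,z\in\mathbb R^{nm}$ and $X\in\mathbb R^{nm\times p}$. For an $m\times m$ matrix $A$, write $\underline A=I_n\otimes A$. For an $nm\times nm$ matrix $B$, let $\operatorname{av}(B)$ be the average of its $n$ diagonal $m\times m$ blocks. Unmarked norms are Euclidean or operator norms.

Let $Q_\Sigma$ be the orthogonal projection onto the complement of the range of $\underline\Sigma^{-1/2}X$, and put

$$G_\Sigma=\operatorname{av}(Q_\Sigma)=I-H(\Sigma),\qquad \mathcal A_\Sigma(D)=\operatorname{av}(Q_\Sigma\underline DQ_\Sigma),\qquad M_\Sigma=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}.$$

For deterministic $\Sigma$, the sample covariance of the whitened GLS residuals has mean $\mathcal A_\Sigma(M_\Sigma)$. Throughout,

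$$r=\frac{\gamma}{1-\gamma},\qquad K(\rho)=\frac{(1+\rho)^2}{4\rho},\qquad d=m+8\log(\kappa n),$$

so that $\Pi(\gamma)=K(\max\{1,r\})$. The strategy has three parts.

**Positivity.** The bias left by the leverage correction is the linear map

$$\mathcal K_\Sigma(D)=G_\Sigma^{-1}\mathcal A_\Sigma(D)G_\Sigma^{-1}-D.\tag{5}$$

It preserves the semidefinite order, and its size at every working covariance is controlled by the leverage at the true one. When $r<1$, this yields a contraction from any upper bound on $\Sigma_*$.

**Centering.** Let the columns of $N$ be an orthonormal basis of $\ker X^\top$. The residuals depend on $\Sigma_*$ only through $N^\top\underline{\Sigma_*}N$. When $r>1$, this can be the same for several admissible covariances, so we need one weight that serves them all. Put

$$\Omega_\Sigma=N(N^\top\underline\Sigma N)^{-1}N^\top,\qquad F_\Sigma=\operatorname{av}(\Omega_\Sigma).$$

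For $\rho>1$, define the *center* $Z_\rho(\Sigma)$ as the solution $Z$ of the linear equation

$$\mathcal L_\Sigma(Z):=\operatorname{av}(\Omega_\Sigma\underline Z\Omega_\Sigma)+(\rho-1)F_\Sigma ZF_\Sigma=\rho F_\Sigma.\tag{6}$$

Covariances that the residuals cannot distinguish have the same center. We will show that $\Sigma_*\preceq Z_r(\Sigma_*)\preceq r\Sigma_*$.

**Reuse.** A bound uniform over working covariances must pay for about $m^2$ parameters. Splitting the sample is no remedy, because a batch may contain fewer than $p$ equations. Instead, our covariance updates see the responses only through the following randomized step.

> **Query$(\Sigma,\nu)$**, for an integer $\nu\ge m$. Let $S=\frac1n\sum_ie_ie_i^\top$, where $e_i=\Sigma^{-1/2}(y_i-X_i\hat\theta(\Sigma))$. Draw independent $g_1,\dots,g_\nu\sim\mathcal N(0,(I+S)^{-1})$. Return $\hat S=\big(\frac1\nu\sum_jg_jg_j^\top\big)^{-1}-I$.

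Given the answers, the noise $z$ remains symmetric and strongly log-concave, with covariance near the identity. It can therefore be analyzed almost as a fresh sample.

> **Algorithm 1 (centered GLS, $\gamma>1/2$).** Set $\omega=(d/n)^{1/5}$ and $\rho=r+\omega$.
>
> 1. Let $\hat S=\text{Query}(\kappa I,\lceil\omega n\rceil)$.
> 2. Let $\Sigma'$ minimize $\|\mathcal A_I(\Sigma)-\kappa\hat S\|$ over $I\preceq\Sigma\preceq\kappa I$.
> 3. Obtain $\hat\Sigma$ by clipping the eigenvalues of $Z_\rho(\Sigma')$ to $[1/2,\,2\rho\kappa]$.
> 4. Return $\hat\theta(\hat\Sigma)$.

Step 2 is a semidefinite program, and Step 3 solves a linear system in $m(m+1)/2$ unknowns.

> **Algorithm 2 (leverage-corrected AltMin, $\gamma<1/2$).** Set $a=(1-r)/8$, $\epsilon=a^2/64$, $q=(1+r)/2$ and
> $$\rho_t=1+q^t(\kappa-1),\qquad s_t=1-1/\rho_t,\qquad\nu_t=\lceil A_1d/s_t^2\rceil .$$
> Let $T$ be the first $t$ with $\rho_t-1\le A_2\sqrt{d/n}$. The constants $A_1,A_2$ depend only on $\gamma$. Start at $\Sigma_0=\kappa I$, and for $t=0,\dots,T-1$ do the following.
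>
> 1. Let $\hat S=\text{Query}(\Sigma_t,\nu_t)$, $G=G_{\Sigma_t}$ and $J=\max(G,\epsilon)^{-1}$, with the maximum applied to eigenvalues.
> 2. Let $\Sigma_{t+1}=\Sigma_t^{1/2}\big[J\hat SJ-\rho_t^{-1}JG(I-G)J+as_tJ\big]\Sigma_t^{1/2}$.
> 3. If $I\preceq\Sigma_{t+1}\preceq\rho_{t+1}\kappa I$ fails, stop and return $\hat\theta(I)$.
>
> Return $\hat\theta(\hat\Sigma)$ with $\hat\Sigma=\Sigma_T$.

## 3 Statistical Guarantees

### 3.1 Preliminaries

We make two assumptions.

**(A1)** Model (1) holds with $m,n\ge2$, and $X$ has full column rank.

**(A2)** $I\preceq\Sigma_*\preceq\kappa I$ and $h(\Sigma_*)\le\gamma$, for known $\kappa\ge2$ and $\gamma\in(0,1)$.

Only the leverage at the truth is restricted. Since $\operatorname{Tr}H(\Sigma)=p/n$, we always have $p/(mn)\le h(\Sigma)\le p/n$. If $\sum_iX_i^\top\Sigma^{-1}X_i\succeq\mu^-n\operatorname{Tr}(\Sigma^{-1})I$ and $\sum_iX_iX_i^\top\preceq\mu^+npI$, as for well-spread pooled designs, then (3) gives

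$$h(\Sigma)\le\frac{\mu^+}{\mu^-}\cdot\frac pn\cdot\frac{\|\Sigma^{-1}\|}{\operatorname{Tr}\Sigma^{-1}}.$$

**Definition 1 (relative risk and price)** The relative risk of an estimator is

$$R(\hat\theta)=\frac1p\,\mathbb E\|V_*^{-1/2}(\hat\theta-\theta_*)\|^2=\frac1p\,\mathbb E\sum_i\|\Sigma_*^{-1/2}X_i(\hat\theta-\theta_*)\|^2 ,$$

which equals $1$ for the oracle. The price is

$$R^*_{m,n}(\gamma,\kappa)=\sup_{p,X}\ \inf_{\hat\theta}\ \sup_{\theta_*,\Sigma_*}R(\hat\theta).$$

The inner supremum is over $\theta_*\in\mathbb R^p$ and $\Sigma_*$ satisfying (A2). The outer one is over designs for which such a $\Sigma_*$ exists.

### 3.2 Exact Price for Arbitrary Leverage

The next three lemmas make the strategy precise, under (A1) and (A2).

**Lemma 1 (positivity)** *For every $\Sigma\succ0$, the matrix $G_\Sigma$ is invertible, $\mathcal K_\Sigma$ preserves the semidefinite order, and $\mathcal K_\Sigma(I)=G_\Sigma^{-1}-I$. If $\Sigma\preceq\rho\Sigma_*$, then $\mathcal K_\Sigma(I)\preceq\rho rM_\Sigma$.*

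**Lemma 2 (centering)** *For $\Sigma\succ0$ and $\rho>1$, equation (6) has a unique symmetric solution. If $h(\Sigma)\le\rho/(1+\rho)$, then $\Sigma\preceq Z_\rho(\Sigma)\preceq\rho\Sigma$.*

Consider queries $(\Sigma_s,\nu_s)$, $s<t$, where the $\nu_s$ are deterministic and each $\Sigma_s$ is a function of the earlier answers. Call the history *regular* if $\Sigma_s\succeq\Sigma_*$ and $\hat S_s\succeq-I/2$ for all $s<t$.

**Lemma 3 (reuse)** *Let $\eta=\frac4n\sum_{s<t}\nu_s$. Conditionally on a regular history, $z$ has an even density $e^{-\phi}$ with $\|\nabla^2\phi-I\|\le\eta$ everywhere.*

**Theorem 1 (exact price)**

*(a) Let $1/2<\gamma<1$. There are $c,C>0$, depending only on $\gamma$ and $\kappa$, such that if (A1) and (A2) hold and $d\le cn$, then Algorithm 1 satisfies*

$$R(\hat\theta)\le\frac1{4\gamma(1-\gamma)}+C\Big(\frac dn\Big)^{1/5}.$$

*(b) If $1/2<\gamma<1$ and $\kappa\ge r$, then $R^*_{m,n}(\gamma,\kappa)\ge1/(4\gamma(1-\gamma))$ for all $m,n\ge2$.*

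*(c) For fixed $\gamma\in(0,1)$ and $\kappa\ge\max\{2,r\}$, we have $R^*_{m,n}(\gamma,\kappa)\to\Pi(\gamma)$ whenever $m/n\to0$.*

**Remark:** Centering is needed. On the design that proves (b), plugging in an admissible covariance with exactly the right residual distribution can incur four times the optimal excess risk.

The constants in (a) depend on $\kappa$, although the limit does not. A preliminary iteration handles very large condition numbers, at the cost of a stronger restriction on $m$.

**Proposition 1** *The limit in Theorem 1(c) also holds for growing $\kappa$, provided that $m^3d\log\kappa=o(n)$.*

### 3.3 Improved Bound with Leverage below One Half

**Theorem 2 (oracle efficiency)** *Let $\gamma<1/2$. There is a constant $C$, depending only on $\gamma$, such that if (A1) and (A2) hold and $n\ge Cd\log\kappa$, then Algorithm 2 satisfies*

$$\mathbb E(\hat\theta-\theta_*)(\hat\theta-\theta_*)^\top\preceq\Big(1+\frac{Cd}n\Big)V_* .$$

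*On an event $\mathcal E$ of probability at least $1-n^{-7}$, we also have $\Sigma_*\preceq\hat\Sigma\preceq(1+C\sqrt{d/n})\Sigma_*$. Conversely, if $\kappa\ge9$ and $\gamma\ge1/n$, then*

$$R^*_{m,n}(\gamma,\kappa)\ge1+\frac{m-1}{n+40m}.$$

**Remark:** The excess variance has the optimal order when $m\gtrsim\log(\kappa n)$, and $m=o(n)$ is necessary for efficiency. Compared with [5], the factor $\kappa^2$ becomes $\log\kappa$, the term $m^2$ becomes $d$, and the leading constant is $1$.

The same weight serves structured parameters. For any function $f$, convex or not, let $\tilde\theta$ minimize $\sum_i\|\hat\Sigma^{-1/2}(y_i-X_i\theta)\|^2$ subject to $f(\theta)\le f(\theta_*)$. Let $\mathcal S$ be the intersection of the unit ball with $V_*^{-1/2}\operatorname{cone}\{u:f(\theta_*+u)\le f(\theta_*)\}$. Its Gaussian width is $w(\mathcal S)=\mathbb E\sup_{u\in\mathcal S}\langle u,g\rangle$, with $g$ standard Gaussian.

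**Corollary 1** *Under the conditions of Theorem 2, $\mathbb E\big[\|V_*^{-1/2}(\tilde\theta-\theta_*)\|\ \big|\ \mathcal E\big]\le6\,w(\mathcal S)$.*

**Remark:** When $V_*^{-1}\asymp n\operatorname{Tr}(\Sigma_*^{-1})I$, this is the oracle rate of [5].

## 4 Conclusions

An unknown noise covariance costs nothing asymptotically up to leverage one half. Beyond that point, its worst-case cost is exactly the factor $1/(4\gamma(1-\gamma))$. Both values are attained from a single sample whenever $m=o(n)$.

Our results assume Gaussian noise and $p<mn$, so they do not cover sparse models with more coefficients than equations. They concern the randomized procedures above rather than plain AltMin. Above one half we control the prediction risk, and the corresponding question for individual linear functionals remains open.

---

# Supplementary Material

## S1 Preliminaries

A subscript $*$ means evaluation at $\Sigma_*$. The map $\operatorname{av}$ preserves the semidefinite order and satisfies

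$$\operatorname{av}(\underline AB\underline{A'})=A\operatorname{av}(B)A',\qquad\|\operatorname{av}B\|\le\|B\|,\qquad\|\operatorname{av}B\|_F\le\|B\|_F/\sqrt n .$$

For symmetric $D$,

$$\|Q_\Sigma\underline DQ_\Sigma\|_F^2=n\operatorname{Tr}\big(D\mathcal A_\Sigma(D)\big).\tag{S.1}$$

The columns of $\underline\Sigma^{1/2}N$ span the range of $Q_\Sigma$. Hence $\Omega_\Sigma=\underline\Sigma^{-1/2}Q_\Sigma\underline\Sigma^{-1/2}$ and $F_\Sigma=\Sigma^{-1/2}G_\Sigma\Sigma^{-1/2}$. Together with the definition of $\Omega_\Sigma$, this gives

$$\Sigma\preceq\rho\Sigma'\ \Longrightarrow\ F_\Sigma\succeq F_{\Sigma'}/\rho,\qquad\quad h(\Sigma)\le\gamma\iff F_\Sigma\succeq(1-\gamma)\Sigma^{-1}.\tag{S.2}$$

We use the following published results.

**Theorem S.1** *Let $\zeta$ have an even density $e^{-\phi}$ with $\|\nabla^2\phi-I\|\le\eta\le1/2$.*

*(i) The vector $\zeta$ is centered, and its covariance $\Gamma$ satisfies $(1+\eta)^{-1}I\preceq\Gamma\preceq(1-\eta)^{-1}I$. In particular $\|\Gamma-I\|\le2\eta$.*

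*(ii) Every 1-Lipschitz $\psi$ satisfies $\operatorname{Var}\psi(\zeta)\le2$ and $\mathbb P(|\psi(\zeta)-\mathbb E\psi(\zeta)|>u)\le2e^{-u^2/4}$.*

*(iii) Every convex $\psi$ satisfies $\mathbb E\psi(\zeta)\le\mathbb E\psi(\sqrt2g)$, where $g$ is standard Gaussian.*

Part (i) combines the Cramér–Rao and Brascamp–Lieb [2] inequalities. Part (ii) follows from the Bakry–Émery criterion [1], and part (iii) is Hargé's inequality [9].

To describe the GLS error, put

$$U=\underline{\Sigma_*}^{-1/2}XV_*^{1/2},\qquad\Psi_\Sigma=I_n\otimes(\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}),\qquad B_\Sigma=(U^\top\Psi_\Sigma U)^{-1}U^\top\Psi_\Sigma .$$

Then $U^\top U=B_\Sigma U=I_p$ and $UU^\top=I-Q_*$, so

$$V_*^{-1/2}(\hat\theta(\Sigma)-\theta_*)=B_\Sigma z=U^\top z+B_\Sigma Q_*z.\tag{S.3}$$

**Lemma S.1 (Kantorovich)** *If the extreme eigenvalues of $M_\Sigma$ have ratio at most $\rho$, then $\|B_\Sigma\|^2\le K(\rho)$ and $\|B_\Sigma Q_*\|^2\le K(\rho)-1=(\rho-1)^2/(4\rho)$.*

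*Proof:* Rescaling $\Sigma$ does not change $B_\Sigma$, so assume $I\preceq\Psi_\Sigma\preceq\rho I$. Then $\Psi_\Sigma^2\preceq(1+\rho)\Psi_\Sigma-\rho I$. With $A=U^\top\Psi_\Sigma U$,

$$I+B_\Sigma Q_*B_\Sigma^\top=B_\Sigma B_\Sigma^\top\preceq(1+\rho)A^{-1}-\rho A^{-2}\preceq K(\rho)I.\qquad\blacksquare$$

## S2 Deterministic Analysis

**Proof of Lemma 1.** Invertibility of $G=G_\Sigma$ follows from (S.2), since $F_*\succ0$. Let $\Lambda=\underline G^{-1}Q_\Sigma$. Because $\operatorname{av}\Lambda=I$,

$$\mathcal K_\Sigma(D)=\operatorname{av}\big((\Lambda-I)\underline D(\Lambda-I)^\top\big).$$

This map preserves order. Also $\mathcal A_\Sigma(I)=G$, which gives $\mathcal K_\Sigma(I)=G^{-1}-I$.

Let $O=\Sigma^{-1/2}\Sigma_*^{1/2}$ and $\Lambda'=\underline O\Lambda_*\underline O^{-1}$. Then $\operatorname{av}\Lambda'=I$. Moreover $\Lambda'$ annihilates $\underline\Sigma^{-1/2}X$, so $\Lambda'Q_\Sigma=\Lambda'$. Therefore

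$$\operatorname{av}\big((\Lambda'-\Lambda)(\Lambda-I)^\top\big)=\operatorname{av}(\Lambda'-\Lambda)\,(G^{-1}-I)=0.$$

Expanding $\Lambda'-I=(\Lambda'-\Lambda)+(\Lambda-I)$ now gives

$$\mathcal K_\Sigma(I)\preceq\operatorname{av}\big((\Lambda'-I)(\Lambda'-I)^\top\big)=O\,\mathcal K_*\big(\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}\big)\,O^\top .$$

If $\Sigma\preceq\rho\Sigma_*$, the right side is at most $\rho r\,OO^\top=\rho rM_\Sigma$, because $\mathcal K_*(I)\preceq rI$. ∎

**Proof of Lemma 2.** For symmetric $D$ we have $\operatorname{Tr}(\underline D\Omega_\Sigma\underline D\Omega_\Sigma)\ge0$. Hence

$$\operatorname{Tr}\big(D\mathcal L_\Sigma(D)\big)\ge(\rho-1)\lambda_{\min}(F_\Sigma)^2\|D\|_F^2,\tag{S.4}$$

so $\mathcal L_\Sigma$ is invertible on symmetric matrices.

In terms of $\tilde Z=\Sigma^{-1/2}Z\Sigma^{-1/2}$, equation (6) reads $\mathcal A_\Sigma(\tilde Z)+(\rho-1)G_\Sigma\tilde ZG_\Sigma=\rho G_\Sigma$. By (5), this is equivalent to

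$$\tilde Z=I+\mathcal K_\Sigma(I-\tilde Z/\rho).$$

If $h(\Sigma)\le\rho/(1+\rho)$, then $\mathcal K_\Sigma(I)\preceq\rho I$. For $I\preceq\tilde Z\preceq\rho I$, the right side therefore lies between $I$ and $I+(1-1/\rho)\rho I=\rho I$. Brouwer's theorem gives a fixed point in this compact convex set, and it must be the unique solution. ∎

The next lemma shows that an operator-norm approximation of the residual covariance locates the center well enough. Its constants do not depend on $m$, $n$ or $p$.

**Lemma S.2 (stability of the center)** *Let $\gamma>1/2$ and $\rho=r+\omega$. Suppose $I\preceq\Sigma'\preceq\kappa I$ and $\|\mathcal A_I(\Sigma'-\Sigma_*)\|\le A\omega^2$. Let $\hat\Sigma$ be given by Step 3 of Algorithm 1. There are $c,C>0$, depending only on $\gamma,\kappa,A$, such that $0<\omega\le c$ implies*

$$\|B_{\hat\Sigma}\|_F^2\le(\Pi(\gamma)+C\omega)\,p .$$

*Proof:* By (S.2), every $\Sigma$ with spectrum in $[1/2,2\kappa]$ satisfies

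$$\|\Omega_\Sigma\|\le2,\qquad F_\Sigma\succeq\frac{1-\gamma}{2\kappa^2}I.\tag{S.5}$$

In particular, $G_I=F_I$ has a bounded inverse.

*Step 1: splitting the error.* By (5), $D=\Sigma'-\Sigma_*$ equals $D_1+D_2$, where

$$D_1=G_I^{-1}\mathcal A_I(D)G_I^{-1},\qquad D_2=-\mathcal K_I(D).$$

We have $\|D_1\|\le C\omega^2$, and hence $\|\mathcal A_I(D_2)\|\le\|\mathcal A_I(D)\|+\|D_1\|\le C\omega^2$. Lemma 1 gives $\pm D_2\preceq\kappa\mathcal K_I(I)\preceq CH(I)$. Since $\operatorname{Tr}H(I)=p/n$, the nuclear norm of $D_2$ is at most $Cp/n$. Now (S.1), with $Q_I=NN^\top$, yields

$$\|N^\top\underline{D_2}N\|_F^2\le C\omega^2p.\tag{S.6}$$

*Step 2: a reference center.* The matrix $\bar\Sigma=\Sigma_*+D_1$ lies between $(1-C\omega^2)\Sigma_*$ and $(1+C\omega^2)\Sigma_*$. By (S.2), $h(\bar\Sigma)\le\gamma+C\omega^2$, which is at most $\rho/(1+\rho)$ for small $\omega$. Lemma 2 shows that $\bar Z=Z_\rho(\bar\Sigma)$ satisfies $\bar\Sigma\preceq\bar Z\preceq\rho\bar\Sigma$. Thus $\bar Z$ has spectrum in $[1/2,2\rho\kappa]$, and Lemma S.1 gives

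$$\|B_{\bar Z}\|_F^2\le p\,K\big(\rho(1+C\omega^2)\big)\le(\Pi(\gamma)+C\omega)p.\tag{S.7}$$

*Step 3: comparing the centers.* Since $\Sigma'-\bar\Sigma=D_2$, the resolvent identity and (S.6) give $\|\Omega_{\Sigma'}-\Omega_{\bar\Sigma}\|_F\le C\omega\sqrt p$. Subtracting the two instances of (6) gives

$$\mathcal L_{\Sigma'}\big(Z_\rho(\Sigma')-\bar Z\big)=\rho(F_{\Sigma'}-F_{\bar\Sigma})-(\mathcal L_{\Sigma'}-\mathcal L_{\bar\Sigma})(\bar Z).$$

The right side has Frobenius norm at most $C\omega\sqrt{p/n}$. This uses (S.5), the bound on $\|\bar Z\|$, and $\|\operatorname{av}B\|_F\le\|B\|_F/\sqrt n$.

By (S.4), (S.5) and $\rho-1\ge r-1>0$, the same bound holds for $Z_\rho(\Sigma')-\bar Z$, up to a constant. Clipping is the Frobenius projection onto a convex set containing $\bar Z$. Hence $\|\hat\Sigma-\bar Z\|_F\le C\omega\sqrt{p/n}$.

*Step 4: comparing the estimators.* Because $U^\top\Psi_{\bar Z}(I-UB_{\bar Z})=0$,

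$$B_{\hat\Sigma}-B_{\bar Z}=(U^\top\Psi_{\hat\Sigma}U)^{-1}U^\top(\Psi_{\hat\Sigma}-\Psi_{\bar Z})(I-UB_{\bar Z}).$$

The spectra of $\hat\Sigma$, $\bar Z$ and $\Sigma_*$ are bounded above and below. Therefore $\|B_{\hat\Sigma}-B_{\bar Z}\|_F\le C\sqrt n\,\|\hat\Sigma-\bar Z\|_F\le C\omega\sqrt p$. Combining this with (S.7) proves the claim. ∎

**Lemma S.3 (one step of Algorithm 2)** *Let $\gamma<1/2$. If $\Sigma_*\preceq\Sigma_t\preceq\rho_t\Sigma_*$ and $\|\hat S-\mathcal A_{\Sigma_t}(M_{\Sigma_t})\|\le\epsilon as_t/2$, then $\Sigma_*\preceq\Sigma_{t+1}\preceq\rho_{t+1}\Sigma_*$.*

*Proof:* Drop the subscripts and let $E=JG$. The matrices $E$, $J$, $G$ and $\mathcal K(I)$ commute. They satisfy $0\preceq E\preceq I\preceq J\preceq I/\epsilon$ and $(I-E)^2\preceq\epsilon J$. Also $I/\rho\preceq M\preceq I$, so Lemma 1 gives

$$J\preceq G^{-1}=I+\mathcal K(I)\preceq2\rho M.\tag{S.8}$$

By (5), the bracket in the update equals

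$$M+E\,\mathcal K(M-I/\rho)\,E+asJ+\Delta_1+\Delta_2,$$

where $\Delta_1=J(\hat S-\mathcal A(M))J$ and $\Delta_2=EME-M$.

The hypothesis gives $\pm\Delta_1\preceq(as/2)J$. If $\rho\le2$, then $G\succeq I/4$ by (S.8), so $E=I$ and $\Delta_2=0$. If $\rho>2$, then $s\ge1/2$. Writing $-\Delta_2=(I-E)M+EM(I-E)$, we obtain

$$|x^\top\Delta_2x|\le2\|x\|\,\|(I-E)x\|\le2\sqrt\epsilon\,x^\top Jx\le(as/2)\,x^\top Jx .$$

In both cases, (S.8) yields $0\preceq asJ+\Delta_1+\Delta_2\preceq4a(\rho-1)M$. Finally $0\preceq M-I/\rho\preceq sI$, so Lemma 1 gives

$$0\preceq E\,\mathcal K(M-I/\rho)\,E\preceq s\,\mathcal K(I)\preceq r(\rho-1)M .$$

The bracket thus lies between $M$ and $(1+(r+4a)(\rho-1))M$. The claim follows because $r+4a=q$. ∎

## S3 Probabilistic Analysis

**Proof of Lemma 3.** Fix a regular history and consider one of its queries $(\Sigma,\nu)$. The whitened residual is $Lz$, where $L=Q_\Sigma\underline O$ and $O=\Sigma^{-1/2}\Sigma_*^{1/2}$. The history determines $L$, and $\|L\|\le1$.

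Let $Y$ be the $m\times n$ matrix whose columns are the blocks of $Lz/\sqrt n$, so that $S=YY^\top$. Given $z$ and the earlier answers, $W=(I+\hat S)^{-1}$ has a Wishart density. Up to terms free of $z$, its logarithm is

$$\ell=\frac\nu2\log\det(I+YY^\top)-\frac\nu2\operatorname{Tr}(WYY^\top).$$

This function is even. With $A=(I+YY^\top)^{-1}$, its second derivative in a direction $\dot Y$ is

$$\nu\operatorname{Tr}\big((A-W)\dot Y\dot Y^\top\big)-\frac\nu2\big\|A^{1/2}(\dot YY^\top+Y\dot Y^\top)A^{1/2}\big\|_F^2 .$$

For every $Y$ we have $0\preceq A\preceq I$ and $\|A^{1/2}Y\|\le1$. Regularity gives $0\preceq W\preceq2I$. The last display is therefore at most $4\nu\|\dot Y\|_F^2$ in absolute value, and so $\|\nabla_z^2\ell\|\le4\nu/n$.

By Bayes' rule, $\phi(z)=\|z\|^2/2-\sum_{s<t}\ell_s(z)$ up to a constant. Summing the Hessian bounds completes the proof. ∎

**Lemma S.4 (accuracy of a query)** *There are absolute constants $C_0,C_1$ with the following property. In the setting of Lemma 3, suppose $\eta\le1/2$, and let the next query $(\Sigma,\nu)$ have $C_0d\le\nu\le n$. Fix $\rho\ge1$. Outside an event of probability $e^{-d}$, if the history is regular and $\Sigma_*\preceq\Sigma\preceq\rho\Sigma_*$, then*

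$$\|\hat S-\mathcal A_\Sigma(M_\Sigma)\|\le C_1\sqrt{d/\nu}+4\eta(1-1/\rho).$$

*Proof:* *Step 1: concentration.* Let $\zeta$ be as in Theorem S.1, and let $L$ be a fixed matrix with $\|L\|\le1$. For a unit vector $v\in\mathbb R^m$, the function $\psi=\|(I_n\otimes v^\top)L\zeta\|$ is 1-Lipschitz, and $\mathbb E\psi^2\le2n$.

By Theorem S.1(ii), $|\psi-(\mathbb E\psi^2)^{1/2}|\le\sqrt2+u$ with probability at least $1-2e^{-u^2/4}$. Take $u=C\sqrt d$ and a union bound over a $1/4$-net of the sphere with at most $9^m$ points. Since $m\le d\le n$, with probability at least $1-e^{-d}/4$,

$$\big\|\operatorname{av}\big(L(\zeta\zeta^\top-\Gamma)L^\top\big)\big\|\le C\sqrt{d/n}.\tag{S.9}$$

*Step 2: the bias from reuse.* Let $\Gamma$ now be the covariance of $z$ given the history. Put $L=Q_\Sigma\underline O$, $L_0=\underline OQ_*$ and $P=I-Q_\Sigma$. The map $\underline O$ sends $\ker Q_*$ onto $\ker Q_\Sigma$. Hence $L=LQ_*$ and $P\underline O^{-\top}Q_*=0$, which gives

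$$L_0-L=P\,(\underline O-\rho^{-1}\underline O^{-\top})\,Q_* .$$

The singular values of $O$ lie in $[\rho^{-1/2},1]$, so $\|L_0-L\|\le1-1/\rho$.

Apply (S.9) to the deterministic matrix $Q_*$ twice, once under the conditional law of $z$ and once under its unconditional law. Comparing the two bounds gives $\|\operatorname{av}(Q_*(\Gamma-I)Q_*)\|\le C\sqrt{d/n}$. Since $\|O\|\le1$, the same bound holds with $L_0$ in place of $Q_*$. Using $\|\Gamma-I\|\le2\eta$, we obtain

$$\|\operatorname{av}(L(\Gamma-I)L^\top)\|\le C\sqrt{d/n}+4\eta(1-1/\rho).$$

Now apply (S.9) conditionally to $L$. As $\operatorname{av}(LL^\top)=\mathcal A_\Sigma(M_\Sigma)$,

$$\|S-\mathcal A_\Sigma(M_\Sigma)\|\le C\sqrt{d/n}+4\eta(1-1/\rho).$$

In particular, $\|S\|\le C$.

*Step 3: the Wishart draw.* We can write $\hat S-S=(I+S)^{1/2}(W_0^{-1}-I)(I+S)^{1/2}$, where $W_0$ is the sample covariance of $\nu$ standard Gaussian vectors. By (S.9) with $\nu$ in place of $n$, we have $\|W_0-I\|\le C\sqrt{d/\nu}\le1/2$. Hence $\|\hat S-S\|\le C\sqrt{d/\nu}$. We used (S.9) four times, so the total failure probability is at most $e^{-d}$. ∎

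To control failure events we use the Cauchy–Schwarz bound

$$\mathbb E\big[\|z\|^2\mathbf 1_{\mathcal B}\big]\le\sqrt3\,mn\sqrt{\mathbb P(\mathcal B)}.\tag{S.10}$$

## S4 Proofs of the Main Results

**Proof of Theorem 1(a).** Apply Lemma S.4 with an empty history. With probability at least $1-e^{-d}$, we have $\|\kappa\hat S-\mathcal A_I(\Sigma_*)\|\le C_1\kappa\omega^2$. This event is determined by $\hat S$. On it the history is regular for small $\omega$, and $\|\mathcal A_I(\Sigma'-\Sigma_*)\|\le2C_1\kappa\omega^2$ because $\Sigma_*$ is feasible in Step 2.

The matrix $\hat\Sigma$ is a function of $\hat S$, and Lemma 3 applies with $\eta\le8\omega$. By Theorem S.1(i) and Lemma S.2, on this event

$$\mathbb E\big[\|B_{\hat\Sigma}z\|^2\mid\hat S\big]\le(1+16\omega)\|B_{\hat\Sigma}\|_F^2\le(\Pi(\gamma)+C\omega)p .$$

Clipping ensures that $\|B_{\hat\Sigma}\|\le C$ always. By (S.10), the complementary event contributes at most $C/n$. The claim follows from (S.3). ∎

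**Proof of Theorem 1(b).** The problem is invariant under the translations $(y,\theta_*)\mapsto(y+Xu,\theta_*+u)$. By the Hunt–Stein theorem for the translation group [13], the minimax risk is unchanged if we restrict to equivariant, possibly randomized, estimators.

For such an estimator, $\hat\theta-\hat\theta(\Sigma_*)$ depends on the data only through $N^\top y$, which is independent of $\hat\theta(\Sigma_*)$. Hence

$$R(\hat\theta)=1+\frac1p\,\mathbb E\big\|V_*^{-1/2}(\hat\theta-\hat\theta(\Sigma_*))\big\|^2.\tag{S.11}$$

Take $p=n$, with indices modulo $n$. Let the first response of sample $i$ have mean $\theta_i$, the second have mean $\theta_{i+1}$, and all others have mean zero. Consider

$$\Sigma_+=\operatorname{diag}(r,1,1,\dots,1),\qquad\Sigma_-=\operatorname{diag}(1,r,1,\dots,1).$$

Then $V(\Sigma_\pm)=\gamma I$, and $H(\Sigma_\pm)$ is diagonal with nonzero entries $\gamma$ and $1-\gamma$. Both covariances satisfy (A2).

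The statistic $N^\top y$ is equivalent to the pure-noise responses together with the differences $x_i=y_{i,1}-y_{i-1,2}$. It has the same law under both covariances, with the $x_i$ independent $\mathcal N(0,1/(1-\gamma))$. Also $\hat\theta(\Sigma_-)-\hat\theta(\Sigma_+)=(2\gamma-1)x$. By (S.11) and the parallelogram inequality, the average of the two risks is at least

$$1+\frac{(2\gamma-1)^2\,\mathbb E\|x\|^2}{4\gamma n}=1+\frac{(2\gamma-1)^2}{4\gamma(1-\gamma)}=\frac1{4\gamma(1-\gamma)}.\qquad\blacksquare$$

**Proof of Theorem 1(c).** For $\gamma>1/2$, combine (a) and (b). For $\gamma\le1/2$, the price is nondecreasing in $\gamma$, so applying (a) at $\gamma'\downarrow1/2$ gives an upper limit of $1$. Once $n\ge1/\gamma$, every design with $p=1$ is admissible, and (S.11) shows that the price is at least $1$. ∎

**Proof of Proposition 1.** As above, it suffices to prove the upper bound for $\gamma>1/2$. Put $b=(1-\gamma)/6$ and $\delta=b^4/(2m)$.

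Suppose $\Sigma_*\preceq\Sigma\preceq\rho\Sigma_*$, and that a query at $\Sigma$ has error at most $\delta$. Let $M'$ minimize $\|\mathcal A_\Sigma(M')-\hat S\|$ over $0\preceq M'\preceq I$, and set

$$\Sigma'=\Sigma^{1/2}(M'+bI)\Sigma^{1/2},\qquad\Sigma^+=3(F_{\Sigma'}+\Sigma^{-1})^{-1}.$$

By (S.1), $\|Q_\Sigma(\underline{M'}-\underline{M_\Sigma})Q_\Sigma\|_F^2\le2nm\delta=nb^4$. The matrix $\Sigma^{1/2}F_{\Sigma'}\Sigma^{1/2}$ is the block average of the pseudoinverse of $Q_\Sigma(\underline{M'}+bI)Q_\Sigma$. The resolvent identity therefore gives $\pm(F_{\Sigma'}-F_{\Sigma_*+b\Sigma})\preceq\Sigma^{-1}$. With (S.2), this yields

$$\frac{1-\gamma}{1+b\rho}\Sigma_*^{-1}\preceq F_{\Sigma'}+\Sigma^{-1}\preceq3\Sigma_*^{-1},\qquad\text{so}\qquad\Sigma_*\preceq\Sigma^+\preceq\Big(\frac3{1-\gamma}+\frac\rho2\Big)\Sigma_* .$$

Start at $\kappa I$ and repeat this step $\lceil\log_2\kappa\rceil$ times, with $\nu=\lceil C_\gamma m^2d\rceil$. The total $\eta$ is $o(1/m)$, so Lemma S.4 supplies accuracy $\delta$ at every step. The result satisfies $\Sigma_*\preceq\Sigma\preceq\kappa_0\Sigma_*$, where $\kappa_0=1+6/(1-\gamma)$. As a safeguard, reset $\Sigma$ to $I$ unless $I\preceq\Sigma\preceq\kappa_0\kappa I$.

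Multiply the responses and designs by $(\Sigma/\kappa_0)^{-1/2}$, which changes neither the leverage nor the loss. Run Algorithm 1 with $\kappa_0$ in place of $\kappa$ and with $\omega=(d/n)^{1/5}+\sqrt\eta$. Its query is a query at $\Sigma$ in the original model, and has error $O(\omega^2)$ by Lemma S.4. The proof of Theorem 1(a) now applies conditionally on the whole history, with constants depending only on $\gamma$.

The failure probability is at most $ne^{-d}$, and $\|B_{\hat\Sigma}\|^2\le C_\gamma\kappa^2$ always. By (S.10), failures contribute $O(1/n)$. Thus $R\le\Pi(\gamma)+O(\omega)$. ∎

**Proof of Theorem 2.** Choose $A_1\ge\max\{1,C_0\}$ with $C_1/\sqrt{A_1}\le\epsilon a/4$. We have $s_t^{-2}\le2+2(\rho_t-1)^{-2}$, and $\rho_t-1$ decays geometrically. For $A_2\ge1$ it follows that

$$\frac1n\sum_{t<T}\nu_t\le4A_1\Big(\frac{dT}n+\frac1{(1-q^2)A_2^2}\Big),\qquad T\le1+\frac{\log(\kappa\sqrt{n/d})}{\log(1/q)} .$$

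Choose $A_2$ large, and then the constant in $n\ge Cd\log\kappa$ large. This ensures $\eta\le\epsilon a/16$ for all the queries together, as well as $\rho_T\le2$ and $T\le n$.

Initially $\Sigma_*\preceq\Sigma_0\preceq\rho_0\Sigma_*$. Suppose the queries before step $t$ met the tolerance of Lemma S.3. Then the history is regular and $\Sigma_*\preceq\Sigma_t\preceq\rho_t\Sigma_*$. By Lemma S.4, query $t$ also meets its tolerance, outside an event of probability $e^{-d}$.

Let $\mathcal E$ be the event that all queries meet their tolerances. It is determined by the answers, and $\mathbb P(\mathcal E^c)\le ne^{-d}\le n^{-7}$. On $\mathcal E$ the algorithm does not stop early, and $\Sigma_*\preceq\hat\Sigma\preceq\rho_T\Sigma_*$.

By (S.3), the normalized error is $U^\top z+\xi$, where $\xi=B_{\hat\Sigma}Q_*z$. Every query depends on $z$ only through $Q_*z$. Hence $\xi$ is independent of $U^\top z\sim\mathcal N(0,I_p)$. Lemma 3, Theorem S.1(i) and Lemma S.1 give

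$$\mathbb E[\xi\xi^\top\mathbf 1_{\mathcal E}]\preceq\tfrac12(\rho_T-1)^2I\preceq(A_2^2d/n)\,I .$$

The safeguard ensures that $\|B_{\hat\Sigma}Q_*\|^2\le\kappa^2$ always. By (S.10), the event $\mathcal E^c$ contributes at most $I/n$. This proves the upper bound.

For the lower bound, take $p=1$ and let every $X_i$ be the first coordinate vector. Then $h(\Sigma)\le1/n$ for all $\Sigma$. Let the noise be $2(u_i+\beta^\top x_i,\ x_i)$, where $u_i\sim\mathcal N(0,1)$ and $x_i\sim\mathcal N(0,I_{m-1})$ are independent and $\|\beta\|\le1/2$. Its covariance has spectrum in $[1,9]$. The oracle is $\bar y_1-2\beta^\top\bar x$, where bars denote sample means, and $V_*=4/n$.

An equivariant estimator has the form $\bar y_1-2\psi$, where $\psi$ depends on $\bar x$ and the centered data. By (S.11), its risk is $1+n\,\mathbb E(\psi-\beta^\top\bar x)^2$.

Under any prior on $\beta$, the vector $\bar x\sim\mathcal N(0,I/n)$ is independent of $\beta$ and the centered data. The Bayes risk is therefore $1+\mathbb E\operatorname{Tr}\operatorname{Cov}(\beta\mid\text{centered data})$. The centered data have Fisher information $(n-1)I$ for $\beta$.

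Give the coordinates of $\beta$ independent squared-cosine priors on $[-l,l]$, with $l=1/(2\sqrt{m-1})$. Each prior has Fisher information $\pi^2/l^2\le40m$. The van Trees inequality [8] bounds the Bayes error of each coordinate below by the reciprocal of the sum of the two informations. Summing over the $m-1$ coordinates gives $(m-1)/(n+40m)$. ∎

**Proof of Corollary 1.** Put $u=V_*^{-1/2}(\tilde\theta-\theta_*)$ and $\Psi=\Psi_{\hat\Sigma}$. On $\mathcal E$ we have $I/2\preceq\Psi\preceq I$. Optimality of $\tilde\theta$ gives $u^\top U^\top\Psi Uu\le2u^\top U^\top\Psi z$, and hence

$$\|u\|\le4\sup_{v\in\mathcal S}\langle v,U^\top\Psi z\rangle .$$

Given the history, the right side is a fixed convex function of $z$. By Lemma 3 and Theorem S.1(iii), its conditional mean is at most its mean under $z=\sqrt2g$. The Gaussian vector $U^\top\Psi g$ has covariance at most $I_p$, so that mean is at most $4\sqrt2\,w(\mathcal S)\le6\,w(\mathcal S)$. ∎
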